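\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\B}{\mathbb B}
\newcommand{\blank}{\square}
\newcommand{\CL}{C_\text{LSTM}}
\newcommand{\mU}{m^n_\text{UTM}}
\DeclareMathOperator{\sig}{sig}

\title{Universality of iterated random computation\\ without simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of Bloem's universality theorem: noise that is passed $n+2$ times through random members of a class containing the LSTMs dominates the output of a universal Turing machine run for $n$ steps. The original proof simulates the machine, using the Turing completeness of recurrent networks and a perturbation analysis. We use only that the machine writes at most $n$ bits, and we produce these bits with three explicit shift registers. We recover the theorem for every noise distribution and every universal machine, with a constant of the same exponential form and with networks of fixed size and precision. The same argument gives each string a lower bound that does not decay with the number of iterations.
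\end{abstract}

\begin{figure}[b!]
\centering
\begin{tabular}{l c c c c c c}
\toprule
round & $s$ & $g_\blank$ & $g_0$ & $g_1$ & $g_1$ & $r$ \\
\midrule
result & $\blank\blank\blank\blank$ & $\blank\blank\blank\blank$ & $0\blank\blank\blank$ & $10\blank\blank$ & $110\blank$ & $110$ \\
\bottomrule
\end{tabular}
\caption{Producing $x=110$ with $n=4$. The setup function $s$ provides a blank output tape (the other tapes are not shown). Each network $g_a$ pushes the symbol $a$ onto its front. The readout function $r$ returns the bits.}
\label{figure:example}
\end{figure}

\section{Introduction}

A sequence model can learn something about natural data from the outputs of random computations \cite{bloem,guo}. One explanation is that such outputs resemble samples from the \emph{universal distribution}, the output distribution of a universal Turing machine (UTM) on random input \cite{grau}.

Bloem \cite{bloem} supports this explanation with a theorem about a cheap generator: start with noise, apply a randomly drawn LSTM, and repeat. His main theoretical result \cite[Theorem~4.5]{bloem} says that $n+2$ rounds of this process \emph{dominate} $n$ steps of a UTM. That is, they give every string at least as much probability, up to a constant factor. The factor he obtains is exponentially small in $n$.

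His motivating picture, taken from \cite{cover}, contrasts a monkey at a typewriter with a monkey at a computer, and his proof follows the second monkey. It finds an LSTM that performs one step of the UTM, and bounds the probability that this network is drawn $n$ times in a row.

Does the theorem need the computer? We show that the typewriter is enough. In $n$ steps, a machine writes at most $n$ bits. If we can afford $n$ lucky draws, we can spend them on typing those bits directly, as in Figure~\ref{figure:example}. This observation leads to the following contributions.

\begin{enumerate}
\item We prove the full theorem, including a constant of the original form (Theorem~\ref{theorem:main}). The proof involves no simulation of a Turing machine and relies on no outside results.
\item We write down the three networks that the proof needs (Lemma~\ref{lemma:push}). They have 19 hidden units, whatever the UTM. The three inequalities which show that they work also show that a Gaussian initialization finds them with positive probability.
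\item We deduce that, if the machines in the class halt, the cost of a string is exponential only in its length, however many rounds are run (Corollary~\ref{corollary:length}).
\end{enumerate}

\section{Preliminaries}
\label{section:preliminaries}

We work in the setting of \cite[Sections 4.3 and 4.4]{bloem}. We write $\B$ for the finite bit strings and $|x|$ for the length of $x$. A distribution $q$ \emph{dominates} $q'$ if there is a constant $\alpha>0$ such that $q(x)\geq\alpha\,q'(x)$ for all $x\in\B$.

\paragraph{Iterated sampling} A \emph{model class} $C$ is a countable set of Turing machines with a prior $p$ that is positive on each member. A machine $c$ that is given a conditional string $u$ and a supply of random bits outputs $x$ with probability $p_c(x\mid u)$. One \emph{round} draws a fresh machine from the prior and applies it to the current string. Starting from a noise distribution $p_u$ on $\B$, we define
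\[
m_C(x\mid u)=\sum_{c\in C}p(c)\,p_c(x\mid u),\qquad
m_C^0=p_u,\qquad
m_C^{n+1}(x)=\sum_{u\in\B}m_C^n(u)\,m_C(x\mid u).
\]
In \cite{bloem}, $p_u$ is uniform on the strings of each length. We allow any distribution.

The target $\mU(x)$ is the probability that a UTM, started on a random input with a blank output tape, has $x$ on that tape after $n$ steps. A step writes at most one output cell, so
\begin{equation}
\label{eq:short}
\mU(x)=0\quad\text{if } |x|>n .
\end{equation}

\paragraph{Tapes as matrices} The networks act on \emph{tape matrices}. These are binary matrices with 16 rows, stored column by column as strings, which describe an input, a conditional, a work and an output tape. Each tape has three rows for a one-hot code of its symbols $0$, $1$ and $\blank$ (blank), and one row that marks its head. The \emph{setup} function $s$ maps a string $u$ to a tape matrix with $u$ on the input tape and the other tapes blank. The \emph{readout} function $r$ maps a tape matrix to the bits on its output tape.

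\paragraph{Networks} Before a network is applied to a matrix, $k\geq1$ columns of blanks are appended. An LSTM \cite{hochreiter,gers} with $d$ units then reads the columns $v_1,v_2,\ldots$ in order. From $z_0=h_0=0\in\mathbb R^d$, it computes elementwise
\[
z_t=\sig(F_t)\,z_{t-1}+\sig(I_t)\tanh(G_t),\qquad
h_t=\sig(O_t)\tanh(z_t).
\]
Here $\sig$ is the logistic function, and the pre-activations $F_t,I_t,G_t,O_t$ are affine functions of $(v_t,h_{t-1})$. The $t$-th output column is an affine function of $h_t$, clipped to $[0,1]$ and rounded to bits.\footnote{Section~\ref{section:practice} covers finite precision, as well as the variant in which the output is read with a delay of $k$ columns.} The \emph{parameters} are the coefficients of these affine functions. The class $\CL$ consists of the machines that apply an LSTM to their conditional string.

We say that $m_C$ \emph{dominates $\CL$} if for each $g\in\CL$ there is an $\alpha_g>0$ with $m_C(x\mid u)\geq\alpha_g\,p_g(x\mid u)$ for all $x$ and $u$. Since $g$ is deterministic, this means that
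\begin{equation}
\label{eq:hypothesis}
m_C(g(u)\mid u)\geq\alpha_g\quad\text{for all } u .
\end{equation}
The proof in \cite{bloem} uses this hypothesis in the form $g\in C$, with $\alpha_g=p(g)$.

\section{Related work}

\paragraph{The original proof} The only earlier proof that we know of is Bloem's \cite{bloem}, which has three parts. First, the Turing completeness of recurrent networks \cite{siegelmann,chung} is invoked to obtain an LSTM for the one-step map $f$ of the UTM. Second, an error tolerance is propagated backward through the operations of that network, to show that $f$ has positive probability under a Gaussian. Third, the single sequence of draws $s,f,\ldots,f,r$ gives the constant $p(r)p(s)p(f)^n$.

We keep his encoding, and his idea of bounding the mixture by one sequence of draws. The difference is that our sequence depends on the string to be produced. As a result, we never have to track a machine state, move a head or implement a transition table.

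\paragraph{Discrete behavior in recurrent networks} Large weights are the classical way to make a sigmoid network behave like an automaton on inputs of any length \cite{omlin,carrasco}. Saturated LSTMs are studied in \cite{weiss,merrill}, and delay lines are a standard form of recurrent memory (see for instance \cite{carta}). Our lemma is a small instance of these techniques, which we verify directly.

Two other ingredients are also old. A shift register reaches any word of length $n$ in $n$ moves, which is the basic property of de Bruijn's graphs \cite{debruijn}. Producing a string by spelling it out is the first upper bound in algorithmic complexity \cite{li}.

\paragraph{Universal pre-training} Training on the outputs of a resource-bounded UTM was introduced in \cite{grau}. Later work learns the distribution over programs \cite{cowsik}, or samples from ensembles of random recurrent networks \cite{guo}. Random networks have also been shown to be universal when they are given a suitably chosen encoding of the input \cite{lewandowski,liu}. Those results concern what a network can simulate, whereas the present theorem concerns the probability of an output.

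\section{In theory}

The argument has two steps. We first build networks that type one symbol, and then use them to type a whole string.

\subsection{Typing a symbol}

For $a\in\{0,1,\blank\}$, let $g_a$ be the following map on tape matrices. After the $k$ blank columns are appended, it shifts the three symbol rows of the output tape one column to the right, and writes the code of $a$ in the first column. The other 13 rows are unchanged. Only a blank is shifted out, so an output tape that held $w$ followed by blanks now holds $aw$ followed by blanks.

\begin{lemma}
\label{lemma:push}
For each $a$ and each $d\geq19$, there is an LSTM with $d$ units that computes $g_a$ on matrices of every length. It still does so if each parameter is changed by at most $1/(2d+34)$. In particular, an LSTM with $d$ units drawn from a non-degenerate Gaussian computes $g_a$ with positive probability.
\end{lemma}

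\begin{proof}
Say that a number $q$ \emph{reads as} $1$ if $q\geq\frac12$, and as $0$ if $q\leq0$. A \emph{wire} from $q$ is the pre-activation $16q-4$, which carries the bit that $q$ reads as. An \emph{inverting wire} is $4-16q$, which carries the opposite bit. Either kind is at least $4$ when it carries $1$, and at most $-4$ when it carries $0$.

\textbf{Units copy bits.} In every unit, set $I=O=4$ and $F=-4$, and let $G$ be a wire from an entry of $v_t$ or $h_{t-1}$. Let every output pre-activation be a wire from an entry of $h_t$. A pre-activation has at most $d+17$ parameters, each multiplying a number in $[-1,1]$, so the permitted changes move it by at most $\frac12$.

Suppose that in every unit $|z_{t-1}|\leq2$ and $h_{t-1}$ reads as a bit, as is the case for $t=1$. Then $F_t,I_t,G_t,O_t$ have their intended signs and exceed $3$ in magnitude. We have $\sig(3)>0.95$, $\sig(-3)<0.05$ and $\tanh(3)>0.99$. In any one unit, writing $\pm$ for the sign of $G_t$, we get
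\begin{equation}
\label{eq:margins}
\begin{aligned}
|z_t|&\leq 0.05\cdot2+1<2,\\
\pm z_t&\geq 0.95\cdot0.99-0.05\cdot2>\tfrac34,\\
\pm h_t&\geq 0.95\tanh\tfrac34>\tfrac12 .
\end{aligned}
\end{equation}
By induction, at every time $t\geq1$ each entry of $h_t$ reads as the bit carried by its wire. After clipping, each output equals the bit carried by its wire.

\textbf{Wiring.} For each of the 13 unchanged rows, connect
\[
\text{input}\to\text{unit}\to\text{output},
\]
and for each of the three shifted rows, connect
\[
\text{input}\to\text{unit}\to\text{unit}\to\text{output}.
\]
The second unit sees the first through $h_{t-1}$. The longer chain therefore outputs $0$ at $t=1$, and the previous input bit after that. In the row for the symbol $a$, make the first and last wires inverting. This changes the initial $0$ to a $1$, while at later times the inversions cancel. The network now computes $g_a$ with $13+6$ units. Any spare units are wired to an arbitrary input and ignored.

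Finally, the permitted parameters form a box of positive volume, which has positive Gaussian probability.
\end{proof}

\subsection{Typing a string}

\begin{theorem}[Theorem 4.5 in \cite{bloem}]
\label{theorem:main}
Suppose that $m_C$ dominates $\CL$ and that $r,s\in C$. Then $m_C^{n+2}$ dominates $\mU$ for every $n$. More precisely, there is a $\gamma>0$, independent of $n$, $p_u$ and the UTM, such that for all $x$
\[
m_C^{n+2}(x)\;\geq\;p(r)\,p(s)\,\gamma^n\;\mU(x).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:push}, the maps $g_0$, $g_1$ and $g_\blank$ are computed by members of $\CL$. Let $\gamma$ be the least of their three constants in \eqref{eq:hypothesis}.

By \eqref{eq:short}, we may assume that $|x|\leq n$. Extend $x$ with blanks to a word $a_1\cdots a_n$. For every $u$, the output tape of $s(u)$ is blank, so
\begin{equation}
\label{eq:typing}
x=(r\circ g_{a_1}\circ\cdots\circ g_{a_n}\circ s)(u).
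\end{equation}
Whichever $u$ is drawn, the $n+2$ rounds follow this computation with probability at least $p(s)\gamma^np(r)$. Hence
\begin{equation}
\label{eq:floor}
m_C^{n+2}(x)\geq p(r)\,p(s)\,\gamma^n,
\end{equation}
and $\mU(x)\leq1$ completes the proof.
\end{proof}

We add three comments on the strength of this result.
\begin{enumerate}
\item The constant has the same form as the original one, with $\gamma$ in the place of $p(f)$. As in \cite{bloem}, the networks do not grow with $n$.
\item The proof needs \eqref{eq:hypothesis} only for the three maps $g_a$ on tape matrices. By Lemma~\ref{lemma:push}, this holds as soon as each round has a fixed positive probability of drawing a Gaussian LSTM of some fixed width $d\geq19$.
\item The estimate $\mU(x)\leq1$ loses nothing at this scale. A machine that reads fair bits reads at most $n$ of them in $n$ steps, so each of its possible outputs has probability at least $2^{-n}$. Dominating it with a constant $2^{-O(n)}$ is therefore \emph{equivalent} to giving each of these outputs probability at least $2^{-O(n)}$.
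\end{enumerate}

\subsection{Iterating further}

Since \eqref{eq:typing} holds for every $u$, it is enough to be lucky in the last few rounds.

\begin{corollary}
\label{corollary:length}
Suppose in addition that every machine in $C$ halts with probability one on every conditional string. Then for all $x$ and all $n\geq|x|$,
\[
m_C^{n+2}(x)\geq p(r)\,p(s)\,\gamma^{|x|}.
\]
\end{corollary}

\begin{proof}
By the halting assumption, $m_C^{n-|x|}$ has total mass one. Apply \eqref{eq:floor} with this distribution in the place of $p_u$ and with $|x|$ in the place of $n$.
\end{proof}

Thus, on the strings that fit in a fixed context window, $m_C^{n+2}$ dominates $\mU$ with a single constant for all $n$.

\section{In practice}
\label{section:practice}

We check that the argument survives two changes in how the networks are run.

\paragraph{Finite precision} The proof of Lemma~\ref{lemma:push} leaves room for rounding. Suppose that each pre-activation suffers a further error below $\frac12$, and that each update of $z_t$ and of $h_t$ adds an error below $0.05$. The pre-activations still exceed $3$ in magnitude. The estimates \eqref{eq:margins} become $|z_t|\leq1.15$, $\pm z_t\geq0.79$ and $\pm h_t\geq0.55$, and we have $|h_t|\leq\tanh(1.15)+0.05<1$. The induction therefore goes through as before. All quantities in it are bounded in terms of $d$, so one fixed precision serves for every $n$ and every input length.

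\paragraph{Delayed output} The appended columns are described in \cite{bloem} as compute tokens. One may take this to mean that the first $k$ output columns are discarded, so that the matrix keeps its size and must be padded in advance. In that case, we insert $k$ more units into each of the 16 chains, which delays the whole output by $k$ columns. Equation~\eqref{eq:typing} then holds whenever the padded matrix for $u$ has at least $|x|$ columns. Any padding that leaves room for the UTM's own output $x$ on input $u$, as a simulation also requires, meets this condition. Averaging over the UTM's input $u\sim p_u$ gives the inequality of Theorem~\ref{theorem:main}.

\section{Discussion}

The universality theorem follows from two facts: a time-bounded machine has short outputs, and a small LSTM can push a symbol onto a tape. The universality of the machine plays no role. Indeed, \eqref{eq:floor} shows that $m_C^{n+2}$ dominates every distribution on strings of at most $n$ bits, with the same constant.

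\subsection{Limitations and future work}

\paragraph{The base of the exponent} Both $\gamma$ and $p(f)$ depend on the prior, and we claim no inequality between them. Nor do we reprove that an LSTM can perform a step of a Turing machine. That statement is a tool in the original proof, and the theorem does not require it.

\paragraph{What domination explains} A guarantee that a typewriter can meet does not by itself explain why iterated random computation yields useful training data. This takes nothing away from the experiments in \cite{bloem}. It does suggest a stronger target for theory: a constant that decays subexponentially in $n$. Such a bound would show that the generator favors long strings with short programs, which cannot be achieved by spelling them out one symbol at a time.

\end{document}
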